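# INFINITE ACTIVE SETS FOR A STATE CONSTRAINED DIRICHLET CONTROL PROBLEM IN THE DISC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe how a constant upper bound on the state becomes active in Dirichlet boundary control of the Poisson equation in the disc, with a constant positive source. The bound is lowered past the level at which it starts to matter inside the domain. We assume that this level is reached at a single boundary point, with strict complementarity, and verify this on an explicit open set of data. Just below that level the active set is infinite and accumulates at the boundary. Its shape depends on a Lipschitz boundary function built from the two targets. It is an analytic arc if this function is analytic at the point, and an infinite set of isolated points if the function is nowhere analytic near it.

**Key Words:** Dirichlet Boundary Control, Pointwise State Constraints, Active Set, Schwarz Function.

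**AMS Subject Classification:** 49K20, 49N60, 35R35

## 1. Setting of the Problem.

Let $\Omega\subset\mathbb C$ be the open unit disc and $\Gamma$ its boundary. We study the problem

$$\min\ J(y,u)=\frac12\int_\Omega (y-z_d)^2+\frac\alpha2\int_\Gamma (u-u_d)^2,\tag{$\mathcal P_\psi$}$$

$$-\Delta y=f\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma,\tag{1.1}$$

$$y\le\psi\ \text{ in }\Omega,\tag{1.2}$$

where

- $u\in L^2(\Gamma)$, $\alpha>0$, and $\psi$ is a real constant;
- $f$ is a positive constant, which we normalize to $f=4$ by scaling;
- $z_d\in L^2(\Omega)$, $u_d\in L^2(\Gamma)$, and the function $d=\alpha u_d+P^*z_d$ is Lipschitz on $\Gamma$. Here $P:L^2(\Gamma)\to L^2(\Omega)$ is the harmonic extension.

There is a unique solution $(\bar y,\bar u)$. Its *active set* is $Z=\{p\in\Omega\mid \bar y(p)=\psi\}$.

This is an instance of the problem of Bergounioux and Kunisch [1], whose planar test also has a constant source and constant bounds. They prove convergence of their inner loops when the state constraint takes values in a finite dimensional space. In their one dimensional test the active set is a single point, which they attribute to the fact that the control only adds affine functions to the state.

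We ask what replaces that point in two dimensions. Since $\Delta(\psi-\bar y)>0$, the set $Z$ has no interior and contains no closed curve. One may therefore expect it to start as one point and to stay finite. Finitely many interior constraints would then describe the problem exactly.

This expectation fails on an open set of data. There is a critical level $\psi_0$ above which $Z$ is empty. Suppose that it is reached at one boundary point $\xi_0$, with strict complementarity. This is assumption $(\mathcal H)$ of Section 2, and it is verified in Section 6. For all small $\varepsilon=\psi_0-\psi>0$ we prove the following.

- $Z$ is infinite, and no compact subset of $\Omega$ can replace $\Omega$ in (1.2), even if $u\le\psi$ is retained (Theorem 3.1).
- If $d$ is analytic at $\xi_0$, then $Z$ is one analytic arc with both ends on $\Gamma$ (Theorem 5.1).
- If $d$ is analytic at no point near $\xi_0$, then $Z$ consists of infinitely many isolated points (Theorem 4.1).
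- If $d$ is $C^\infty$ near $\xi_0$, then $Z$ lies within $O(\varepsilon^n)$ of an analytic arc, for every $n$ (Theorem 5.1).

The first statement has a version in smooth simply connected planar domains (Theorem 3.2).

Measure multipliers for pointwise state constraints go back to Casas [4]. Their structure is described in [2] for distributed control, under hypotheses on the shape of the active set. Finitely many active points are assumed in the semi-infinite setting of [9]. For Dirichlet control, Mateos and Neitzel [8] impose the constraint in an interior subdomain, while Gong and Tan [7] use an $H^{1/2}$ cost. We know of no earlier determination of the active set for $(\mathcal P_\psi)$.

The closest phenomena are Robbins' accumulation of touch points for ordinary differential equations [10], and Christof's parabolic control with infinitely many switches [5]. The Schwarz function and the conformal parametrization used below are classical tools for planar free boundaries [3, 6, 11]. The arc of Section 5 is the free boundary of an obstacle problem meeting the fixed boundary, a situation studied in [12].

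## 2. Optimality Conditions.

### 2.1. The Reduced Problem.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Gamma)$, and $\langle h\rangle$ for the mean of $h$. Set $v=\psi-u$, $w=\psi-y$ and $\tau(p)=1-|p|^2$. Then

$$w=Pv-\tau=\tau\,(Qv-1),\qquad Qv(p)=\frac1{2\pi}\int_\Gamma\frac{v(\xi)}{|p-\xi|^2}\,|d\xi| .\tag{2.1}$$

For $v\ge0$ this defines $Qv:\bar\Omega\to[0,\infty]$.

The operator $T=P^*P$ multiplies $e^{ins}$ by $1/(2|n|+2)$. Hence

$$PTv(p)=\frac12\int_0^1Pv(\varrho p)\,d\varrho ,\tag{2.2}$$

and $T$ is the convolution with

$$k(s)=\frac1{4\pi}\int_0^1\frac{1-\varrho^2}{1-2\varrho\cos s+\varrho^2}\,d\varrho .$$

This kernel is positive, even, square integrable, decreasing on $(0,\pi]$ and analytic on $(0,2\pi)$. It satisfies $|k'(s)|\le C/|s|$ for $|s|\le\pi$. In particular $T$ is bounded from $L^2(\Gamma)$ to $C(\Gamma)$.

Problem $(\mathcal P_\psi)$ amounts to minimizing

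$$j(v)=\tfrac12((\alpha+T)v,v)-(b,v),\qquad b=b_\psi=(\alpha+\tfrac12)\psi+\tfrac14-d,$$

over $\mathcal D=\{v\mid Qv\ge1\text{ in }\Omega\}$. This closed convex set consists of nonnegative functions and does not depend on $\psi$. So the minimizer, from now on denoted by $v$, is a Lipschitz function of $\psi$ with values in $L^2(\Gamma)$.

A *multiplier* is a finite measure $\mu\ge0$ on $\Omega$, supported in $Z$, such that

$$\alpha v=(b-Tv+B)_+\ \text{ a.e.},\qquad B(\xi)=P^*\mu(\xi)=\frac1{2\pi}\int_\Omega\frac{1-|p|^2}{|p-\xi|^2}\,d\mu(p).\tag{2.3}$$

**PROPOSITION 2.1.** *A multiplier exists, and every multiplier satisfies $\mu(\Omega)\le\int_\Gamma((\alpha+T)v-b)$.*

*Proof.-* The bound follows from $B\le(\alpha+T)v-b$ and $\int_\Gamma B=\mu(\Omega)$.

For compact $K\subset\Omega$, let $v_K$ minimize $j$ over the nonnegative functions $h$ with $Ph\ge\tau$ on $K$. The constant $2$ is a Slater point in $C(K)$. The convex multiplier rule gives a measure $\mu_K\ge0$, supported where $Pv_K=\tau$ in $K$, such that (2.3) holds for $(v_K,\mu_K)$.

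Let $K$ run through closed discs exhausting $\Omega$. We have $j(v_K)\le j(v)$, and weak limits of $v_K$ belong to $\mathcal D$, so $v_K\to v$ strongly. The masses of $\mu_K$ are bounded, and a subsequence converges vaguely in $\Omega$ to some $\mu$.

Testing $(\alpha+T)v_K-b\ge P^*\mu_K$ with nonnegative continuous functions gives $\nu:=(\alpha+T)v-b-P^*\mu\ge0$. Moreover $((\alpha+T)v_K-b,v_K)=\int\tau\,d\mu_K$, and we can pass to the limit because $\tau$ vanishes on $\Gamma$. This gives $(\nu,v)+\int w\,d\mu=0$. Both terms are nonnegative, so both vanish. ■

### 2.2. The Critical Level.

The *relaxed solution* $\hat v_\psi$ minimizes $j$ over all nonnegative functions, that is, under the constraint $u\le\psi$ alone. It is characterized by $\alpha\hat v_\psi=(b_\psi-T\hat v_\psi)_+$, and is therefore continuous.

**PROPOSITION 2.2.** *There is $\psi_0\in\mathbb R$ such that $\hat v_\psi\in\mathcal D$ if and only if $\psi\ge\psi_0$. For $\psi>\psi_0$ the set $Z$ is empty. For $\psi<\psi_0$ every multiplier is nonzero.*

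*Proof.-* Let $\psi<\psi'$. Put $\beta=b_{\psi'}-b_\psi$, a positive constant, $h=\hat v_{\psi'}-\hat v_\psi$ and $q=Th$. Suppose that $\max q=q(\xi)\ge\beta$. The characterization gives $h(\xi)\le0$. But (2.2) gives

$$\frac12\int_\varrho^1Ph(\sigma\xi)\,d\sigma=q(\xi)-\varrho\,Pq(\varrho\xi)\ge(1-\varrho)\beta ,$$

so that $h(\xi)\ge2\beta$, a contradiction. Thus $q<\beta$, and $b_\psi-T\hat v_\psi$ increases strictly with $\psi$ at every point.

For very negative $\psi$ we have $\hat v_\psi=0\notin\mathcal D$. For large $\psi$ we have $\hat v_\psi=(\alpha+T)^{-1}b_\psi\ge1$, so $\hat v_\psi\in\mathcal D$. Since $\mathcal D$ is closed, $\psi_0$ exists. Strict monotonicity gives $Q\hat v_\psi>1$ in $\Omega$ for $\psi>\psi_0$. Finally, $\mu=0$ in (2.3) forces $v=\hat v_\psi$. ■

Set $v_0=\hat v_{\psi_0}$ and $F_0=b_{\psi_0}-Tv_0$. Since $|\varrho\xi-\xi'|^2\ge\varrho|\xi-\xi'|^2$ for $\xi,\xi'\in\Gamma$, the inequality $Qv_0\ge1$ extends to $\bar\Omega$. Our assumption is:

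$$Qv_0=1\text{ at exactly one point }\xi_0\in\bar\Omega,\text{ this point lies on }\Gamma,\text{ and }F_0(\xi_0)<0.\tag{$\mathcal H$}$$

It means that the control equals its bound near $\xi_0$ with strict complementarity, and that the normal derivative of the state has just reached zero at $\xi_0$.

We shall use the following consequence of Fatou's lemma:

$$0\le h_n\to v_0\text{ in }L^2(\Gamma),\quad p_n\to p\quad\Longrightarrow\quad Qv_0(p)\le\liminf Qh_n(p_n).\tag{2.4}$$

### 2.3. Localization.

Assume $(\mathcal H)$ and let $\varepsilon=\psi_0-\psi>0$. The symbol $o(1)$ refers to $\varepsilon\to0$. The constants $c,C>0$ depend neither on $\varepsilon$ nor on the multiplier.

Rotate so that $\xi_0=1$, and write $p=e^{iz}$, $z=x+it$. Functions on $\Omega$ become $2\pi$-periodic functions on the upper half plane $\mathbb H$, and functions on $\Gamma$ become periodic functions on $\mathbb R$. With $D(z,s)=\cosh t-\cos(x-s)$ we have

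$$Ph(z)=\frac{\sinh t}{2\pi}\int_{-\pi}^{\pi}\frac{h(s)}{D(z,s)}\,ds,\qquad \tau=1-e^{-2t}=2e^{-t}\sinh t .$$

Also $Ph=\operatorname{Im}\mathcal Ch$, where

$$\mathcal Ch(z)=\frac1{2\pi}\int_{-\pi}^{\pi}\cot\frac{s-z}{2}\,h(s)\,ds .$$

This function is holomorphic off the support of $h$, satisfies $\mathcal Ch(\bar z)=\overline{\mathcal Ch(z)}$, and tends to $i\langle h\rangle$ as $t\to\infty$. At real points outside the support, $\frac12(\mathcal Ch)'=Qh$.

Let $E_0=\frac12(\mathcal Cv_0)'$. By $(\mathcal H)$, $E_0(0)=1$ and $E_0'(0)=0$. Since $\sin^{-2}$ has a positive second derivative, $E_0''>0$ at real points outside the support of $v_0$. Fix $r\in(0,\frac14]$ and $c_0>0$ such that

$$F_0\le-2c_0\ \text{ on }[-4r,4r],\qquad |E_0-1|+|E_0'|\le\tfrac18\ \text{ for }|z|\le3r .$$

Split $v=v_{\rm n}+v_{\rm f}$ into a near and a far part, with $v_{\rm n}=v\,1_{[-4r,4r]}$. Then $\|v_{\rm f}-v_0\|\le\|v-v_0\|\le C\varepsilon$, and so

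$$E:=\tfrac12(\mathcal Cv_{\rm f})'=E_0+O(\varepsilon)\quad\text{for }|z|\le3r .\tag{2.5}$$

**PROPOSITION 2.3.** *Assume $(\mathcal H)$. For small $\varepsilon$ we have $b-Tv\le-c_0$ on $[-4r,4r]$. There is $\rho=o(1)$ such that $Z$ and the support of $v_{\rm n}$ lie in $\{|z|\le\rho\}$.*

*Proof.-* The function $b-Tv$ tends to $F_0$ uniformly. By (2.4) and $(\mathcal H)$, the set $Z$ shrinks to $\xi_0$. As $\mu(\Omega)$ is bounded, $B\to0$ uniformly outside each neighbourhood of $\xi_0$. The claim on $v_{\rm n}$ now follows from (2.3). ■

## 3. The Active Set is Infinite.

### 3.1. The Disc.

**THEOREM 3.1.** *Assume $(\mathcal H)$ and let $\varepsilon>0$ be small. The support of every multiplier, and hence $Z$, accumulates at two or more points of $\Gamma$. If (1.2) is replaced by "$u\le\psi$ on $\Gamma$ and $y\le\psi$ on $K$", with $K\subset\Omega$ compact, the solution changes.*

*Proof.-* We show that $v_{\rm n}$ has mass to the left of every active point, and that this is impossible at a leftmost point of the support of $\mu$.

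**Step 1.** Let $z_1=x_1+it_1\in Z$. The function

$$\frac{w}{\sinh t}=\frac1{2\pi}\int\frac{v_{\rm n}}{D}\,ds+A(z),\qquad A(z)=\frac1{2\pi}\int\frac{v_{\rm f}}{D}\,ds-2e^{-t},$$

attains its minimum $0$ at $z_1$. The integral in $A$ is even in $t$, and $A(x)=2E(x)-2$. Hence, for $|z|\le\rho$,

$$A_x=o(1),\qquad A_t=2+o(1),\qquad |A_{xx}|\le C .$$

In particular $A(x_1)<A(z_1)\le0$, which we record for later use:

$$E(x_1)<1.\tag{3.1}$$

Put $N=\frac1{2\pi}\int v_{\rm n}D^{-2}ds$, with $D=D(z_1,s)$. The $t$-derivative vanishes at $z_1$, so $N\sinh t_1=2+o(1)$, and $N\to\infty$. Introduce the probability measure $d\nu=v_{\rm n}\,ds/(2\pi ND^2)$ and the function $X=\sin(s-x_1)/\sinh t_1$. The first and second order conditions in $x$ read

$$\int X\,d\nu=o(1),\qquad \int\Big(\frac{2\sin^2(s-x_1)}{D}-\cos(s-x_1)\Big)d\nu\ge-\frac CN .$$

On the support of $\nu$ we have $2D=(1+o(1))(1+X^2)\sinh^2t_1$. Therefore

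$$1-o(1)\le\int\frac{4X^2}{1+X^2}\,d\nu\le2\int|X|\,d\nu .$$

It follows that $\int X_-\,d\nu\ge\frac14-o(1)$, so that $\nu\{X<-\frac15\}>0$. We may thus choose a point $s_1$ at which (2.3) holds, with

$$-\rho\le s_1<x_1-t_1/5,\qquad v(s_1)>0.$$

**Step 2.** Suppose that $x-t/10$ attains its minimum over the support of $\mu$ at $z_1$. Take $s_1$ from Step 1, and set

$$L=x_1-s_1,\qquad I_1=[x_1-3t_1/20,\ x_1-t_1/10].$$

For $s\in I_1$ we have $L/4\le s-s_1\le L$.

If $s_1\le s\le x_1-t_1/10$ and $z$ is in the support of $\mu$, then $t/10\le x-s\le2\rho$. Hence

$$\partial_s\log\frac1{D(z,s)}=\frac{\sin(x-s)}{D(z,s)}\ge\frac c\rho .$$

Since $v(s_1)>0$, Proposition 2.3 gives $B(s_1)\ge c_0$. Consequently

$$B(s)-B(s_1)\ge cL/\rho\quad\text{on }I_1 .\tag{3.2}$$

Next we bound the nonlocal term, measuring distances modulo $2\pi$. The properties of $k$ give, for $s\in I_1$,

$$k(s-\sigma)-k(s_1-\sigma)\le C\log\Big(1+\frac L{|s-\sigma|}\Big).$$

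The mean of the right side over $I_1$ is at most $CL/(t_1+|\sigma-x_1|)$. To see this, use $\log(1+a)\le a$ when $|\sigma-x_1|\ge t_1$, and use $\log(1+a)\le\sqrt a$ with $L\ge t_1/5$ otherwise. On the other hand $Qv(z_1)=1$ implies

$$\int\frac{v(\sigma)\,d\sigma}{(t_1+|\sigma-x_1|)^2}\le2\pi .$$

So the mean of $Tv-Tv(s_1)$ over $I_1$ is at most $CL$, and the mean of $v$ over $I_1$ is at most $Ct_1\le CL$.

Let $F=b-Tv+B$. Then $\alpha v\ge F\ge F-F(s_1)$ a.e. We average over $I_1$, and use (3.2) and the Lipschitz continuity of $b$. This gives $CL\ge(c/\rho-C)L$, which is false for small $\varepsilon$.

**Step 3.** The support of $\mu$ is not empty. By Step 2, the minimum of $x-t/10$ over its closure is attained at a real point $x_L$. Symmetrically, the maximum of $x+t/10$ is attained at a real point $x_R$, and $x_L<x_R$.

Finally, if $v_K=v$ for some compact $K$, the measure $\mu_K$ of Proposition 2.1 is a multiplier with compact support in $\Omega$. This has just been excluded. ■

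### 3.2. Other Domains.

In this subsection only, consider $(\mathcal P_\psi)$ in a bounded simply connected planar domain with $C^\infty$ boundary. Let $f>0$, $z_d$ and $u_d$ be $C^\infty$ up to the boundary. We pull the problem back to the disc by a conformal map $M$, which is a diffeomorphism of the closures.

Then $\tau$ becomes the solution of $-\Delta\tau=|M'|^2f\circ M$ vanishing on $\Gamma$. The constraint becomes $Qv\ge\kappa$, where $\kappa=\tau/(1-|p|^2)$ is smooth and positive on $\bar\Omega$. The weight $\alpha$ becomes $\alpha|M'|$, the operator $T$ becomes $P^*|M'|^2P$, and $b_\psi$ is smooth and affine in $\psi$.

**THEOREM 3.2.** *Suppose that for some $\psi_0$ the relaxed solution $v_0$ satisfies $Qv_0\ge\kappa$ on $\bar\Omega$, with equality only at one point $\xi_0\in\Gamma$, and that $F_0(\xi_0)<0$. Then for every $\psi$ close to $\psi_0$, either the relaxed solution is feasible or the conclusions of Theorem 3.1 hold.*

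*Proof.-* The kernel of $T$ is now $|M'(e^{i\sigma})|^2k(s-\sigma)+k_1(s,\sigma)$, where $k_1$ is bounded. Since $|M'|^2$ is Lipschitz, differentiating the Poisson kernel gives

$$|\partial_sk_1|\le C\int_\Omega\frac{dp}{|p-e^{is}|\,|p-e^{i\sigma}|}\le C\log\frac{2\pi}{|s-\sigma|}.$$

So $k_1$ contributes to $Tv$ a function with Lipschitz constant at most $C\|v\|$. Propositions 2.1 and 2.3 keep their proofs, with a large constant as Slater point.

In Step 1, the term $2e^{-t}$ is replaced by $\tau/\sinh t$. We still have $A_x=o(1)$, while $A_t$ tends to $-\frac12\tau_{tt}(0)>0$. Only the positivity of this limit was used. In Step 2, the contribution of $k_1$ is treated like $b$, and $Qv(z_1)=\kappa(z_1)$ is bounded. Step 3 only needs $\mu\ne0$, which holds when the relaxed solution is not feasible. ■

## 4. Nowhere Analytic Data.

**THEOREM 4.1.** *(i) If $d$ is analytic at no point of $\Gamma$, then for every $\psi$ all points of $Z$ are isolated.*

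*(ii) Assume $(\mathcal H)$, and that $d$ is analytic at no point of some open arc containing $\xi_0$. For small $\varepsilon>0$, the set $Z$ consists of infinitely many isolated points, and every multiplier is a sum of infinitely many Dirac masses.*

*Proof.-* We work in the variable $p$. The map

$$R(p)=p-\partial_{\bar p}w=-\partial_{\bar p}Pv$$

is antiholomorphic in $\Omega$. It fixes every point of $Z$, because $\nabla w=0$ there.

Suppose that $p_0\in Z$ is not isolated. Let $G$ be the component of $\{p\in\Omega\mid R(p)\in\Omega\}$ containing $p_0$. By the identity theorem, $R\circ R$ is the identity on $G$. By connectedness, $R(G)=G$.

We claim that there is $\xi\in\bar G\cap\Gamma$ across which $Pv$ extends harmonically, with $v(\xi)>0$.

If $G=\Omega$, then $\bar R$ is an automorphism of the disc and extends across $\Gamma$. So does $Pv$, and we choose any $\xi$ with $v(\xi)>0$.

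If $G\ne\Omega$, then $|R|=1$ on the nonempty set $\partial G\cap\Omega$. This set has no isolated point, since such a point would be a local maximum of $|R|$. It therefore contains a point $q$ that is not critical for $R$. Put $\xi=R(q)\in\bar G\cap\Gamma$. Choose a neighbourhood $U$ of $q$ that $R$ maps bijectively onto a small disc $U'$ centred at $\xi$.

The set $U\cap R^{-1}(\Omega)$ is connected and meets $G$, so it lies in $G$. Hence $R=(R|_U)^{-1}$ on $U'\cap\Omega$. This extends $R$, and with it $Pv$, to $U'$, with $R(\xi)=q$.

If $v(\xi)=0$, then $\xi$ minimizes $w$ over $U'\cap\bar\Omega$. Thus $\partial_{\bar p}w(\xi)=-\lambda\xi$ with $\lambda\ge0$, and $q=(1+\lambda)\xi\notin\Omega$. This contradiction proves the claim.

Near $\xi$ we have $w>0$, so $\mu$ vanishes there and $B$ is analytic. The function $Pv$ is analytic in a neighbourhood of the segment $[0,\xi]$, so $Tv$ is analytic near $\xi$ by (2.2). By (2.3), $b=\alpha v+Tv-B$ near $\xi$. Hence $d$ is analytic at $\xi$, which proves (i).

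For (ii), note that $|R|=\frac12e^t|(\mathcal Cv)'(z)|$. With $a=E_0''(0)/2>0$, we have on the half circle $\{|z|=r',\ t\ge0\}$

$$\log(e^t|E_0|)=t+a(r'^2-2t^2)+O(r'^3).$$

This is positive if $r'$ is small. Fix such an $r'$, with $[-r',r']$ inside the given arc. By Proposition 2.3 and $v\to v_0$, for small $\varepsilon$ we have $|R|>1$ on this half circle and $Z\subset\{|z|<r'\}$. Then $G\subset\{|z|<r'\}$, and $\xi$ lies in the given arc, a contradiction. So $Z$ is discrete, and Theorem 3.1 completes the proof. ■

## 5. Analytic and Smooth Data.

Throughout this section $(\mathcal H)$ holds and $\varepsilon>0$ is small. We keep $v_{\rm f}$ and construct a replacement for $v_{\rm n}$ whose state touches the bound along an arc. We then compare the costs.

### 5.1. Construction of the Arc.

**PROPOSITION 5.1.** *There are an interval $I=(x_-,x_+)\subset[-C\sqrt\varepsilon,C\sqrt\varepsilon]$ and continuous periodic functions $\gamma,v_*\ge0$, vanishing outside $I$ (modulo $2\pi$), with the following properties.*

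*(a) On $I$, the function $\gamma$ is analytic and $0<\gamma\le C\varepsilon$.*

*(b) The function $w_*=P(v_{\rm f}+v_*)-\tau$ is nonnegative, and its zero set in $\Omega$ is the arc $\Sigma=\{x+i\gamma(x)\mid x\in I\}$.*

*(c) $w_*\ge\frac12(t-\gamma(x))^2$ in $S=\{|x|\le r,\ 0<t\le r\}$.*

*Proof.-* **Step 1: a fixed point.** Let $\delta=N_0\sqrt\varepsilon$, with $N_0$ to be chosen. Let $\mathcal X$ be the set of periodic 1-Lipschitz functions $\eta$ with $0\le\eta\le\delta^2$ that vanish for $\delta\le|s|\le\pi$. It is convex and compact for the uniform norm. On $\mathcal X$, the $C^{3/4}$ norm is $o(1)$ and defines the same topology.

By Privalov's theorem [13, Chap. III], conjugation is bounded on $C^{3/4}$. Hence $\mathcal C\eta$ extends to $\bar{\mathbb H}$ with $C^{3/4}$ norm $o(1)$, and depends continuously on $\eta$. Define

$$\Phi(\zeta)=\zeta+\mathcal C\eta(\zeta),\qquad \chi=1_{[-\delta,\delta]}\operatorname{Im}E\circ\Phi\ \text{ on }[-\pi,\pi],\qquad Y=E\circ\Phi-\mathcal C\chi .$$

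On $\mathbb R$ we have $\operatorname{Im}\Phi=\eta$. So $\chi$ is Hölder continuous and $|\chi|\le C\eta$.

The function $Y$ is holomorphic in $\mathbb H$ and has real continuous boundary values on $[-2r,2r]$. It extends by reflection to $|\zeta|\le2r$. On the circle $|\zeta|=2r$ we have $|Y-E|\le C\int\eta\le C\delta^3$. By (2.5) and the maximum principle,

$$|Y-E_0|\le C\varepsilon\quad\text{for }|\zeta|\le2r ,$$

where $C$ does not depend on $N_0$ once $\varepsilon$ is small.

Put $m=-\frac12\log Y$. Then $m(s)\le C\varepsilon-cs^2$ on $[-2r,2r]$. Also $|m'|\le C\delta$ for $|\zeta|\le\delta$, and $-C\le m''<0$ on $[-\delta,\delta]$. For a large fixed $N_0$, the map $\eta\mapsto m_+1_{[-2r,2r]}$ therefore sends $\mathcal X$ continuously into itself. Schauder's theorem gives a fixed point, which we call $\eta$.

If $\eta=0$, then $E=Y\ge1$ on $[-2r,2r]$, contrary to (3.1). By concavity, $\{\eta>0\}$ is thus a nonempty interval $(a_-,a_+)$, on which $\eta=m$.

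**Step 2: univalence.** The measure $\eta''$ consists of a bounded density on $(a_-,a_+)$ and two positive point masses. In $\mathbb H$,

$$\operatorname{Im}\Phi'=P\eta',\qquad \operatorname{Re}\Phi'=1+\frac1\pi\int\log\frac2{|e^{i\zeta}-e^{is}|}\,d\eta''(s)\ge1-C\delta\log\frac1\delta .$$

Let $\Diamond$ be the closed square with diagonal $[a_-,a_+]$. Continue $\Phi$ to its lower half by

$$\Phi(\zeta)=\overline{\Phi(\bar\zeta)}+2im(\zeta).$$

In $\mathbb H$ and in the interior of $\Diamond$ we then have $\operatorname{Re}\Phi'\ge1-o(1)$ and $|\operatorname{Im}\Phi'|\le o(1)$. Integrating along segments, we find for distinct $\zeta_1,\zeta_2$, both in $\bar{\mathbb H}$ or both in $\Diamond$,

$$\Big|\frac{\Phi(\zeta_1)-\Phi(\zeta_2)}{\zeta_1-\zeta_2}\Big|\ge\frac12,\qquad \arg\frac{\Phi(\zeta_1)-\Phi(\zeta_2)}{\zeta_1-\zeta_2}=o(1).\tag{5.1}$$

Thus $\Phi(\mathbb R)$ is the graph of a periodic function $\gamma$ with Lipschitz constant $o(1)$. Put $x_\pm=\Phi(a_\pm)$. Since $\eta(s)\le|s-a_\pm|$, we have $|x_\pm-a_\pm|\le C\delta$. This gives the bound on $I$, and (a) follows from $\operatorname{Im}\Phi=\eta$.

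Applying (5.1) on vertical segments shows that $\Phi(\mathbb H)$ lies above the graph, and that the lower half of $\Diamond$ is mapped below it. Since $\Phi(\zeta)-\zeta$ is bounded, $\Phi(\mathbb H)$ is open and closed in $\Omega_+=\{t>\gamma(x)\}$, hence equal to it.

Let $\Pi$ be the closed rhombus with diagonal $\bar I$ and angles of $60^\circ$ at $x_\pm$. It contains $\Sigma$ and the region between $\Sigma$ and $I$. By (5.1), each point of $\Phi(\partial\Diamond)\setminus\{x_\pm\}$ is seen from $x_-$ or $x_+$ at an angle $45^\circ+o(1)$ with the diagonal. So the connected set $\Pi\setminus\{x_\pm\}$ avoids $\Phi(\partial\Diamond)$. As it contains $\Sigma$, it lies in $\Phi(\operatorname{int}\Diamond)$.

It follows that $E_*=Y\circ\Phi^{-1}$ defines a periodic holomorphic function on $\mathbb H$, which is also holomorphic near $\Pi\setminus\{x_\pm\}$. In $\Omega_+$ we have $E_*-E=-\mathcal C\chi\circ\Phi^{-1}$. Hence $E_*-E$ is bounded and continuous on $\bar{\mathbb H}\cup\Pi$, is real on $[x_+,x_-+2\pi]$, and has a purely imaginary limit as $t\to\infty$.

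**Step 3: the state.** Let $\Theta$ be the primitive of $2(E_*-E)$ with $\Theta(x_-)=0$. Set $w_*=\operatorname{Im}\Theta+Pv_{\rm f}-\tau$. Then

$$\partial_tw_*+i\,\partial_xw_*=2(E_*-e^{-2t}).\tag{5.2}$$

On $\Sigma$ we have $E_*=e^{-2m}=e^{-2t}$. So $\nabla w_*=0$ on $\Sigma$, and $w_*=0$ on $\bar\Sigma$. In particular $\operatorname{Im}\Theta$ vanishes at $x_+$, and hence on $[x_+,x_-+2\pi]$.

The constant $\Theta(z+2\pi)-\Theta(z)$ is therefore real. Letting $t\to\infty$ shows that it is also purely imaginary. Thus $\Theta$ is periodic, and it is bounded because $\Theta'$ decays exponentially. We conclude that $\operatorname{Im}\Theta=Pv_*$, where $v_*=\operatorname{Im}\Theta|_{\mathbb R}$ vanishes outside $I$.

In $S$ we have $|E_*'|=|Y'/\Phi'|\circ\Phi^{-1}\le\frac12$. By (5.2),

$$\partial_t^2w_*\ge4e^{-2r}-1\ge1 .$$

For $x\in I$, both $w_*$ and $\partial_tw_*$ vanish at $t=\gamma(x)$. For $x\notin I$ with $|x|\le r$, we have $w_*=0$ and $\partial_tw_*=2(Y\circ\Phi^{-1}-1)\ge0$ at $t=0$. This proves (c), and also $v_*\ge0$.

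Outside $S$, (2.4) and $(\mathcal H)$ give $Qv_{\rm f}>1$ for small $\varepsilon$. Hence $w_*>0$ there, and (b) follows. ■

### 5.2. Two Inequalities.

Let $\mathcal K$ be the cone of all $h\in L^2(\Gamma)$ such that $Ph\ge0$ in $\Omega_+$. Such functions have $\langle h\rangle\ge0$.

**LEMMA 5.1.** *(a) For all $h\in\mathcal K$ we have $|(v_*,(\alpha+T)h)|\le o(1)\,\langle h\rangle$.*

*(b) Let $V$ be holomorphic in a fixed disc about $0$, real on the real axis and bounded uniformly in $\varepsilon$, with $V(0)\ge c_0$. For small $\varepsilon$, every $h\in\mathcal K$ supported in $[-C\sqrt\varepsilon,C\sqrt\varepsilon]$ satisfies $(V,h)\ge c_0\langle h\rangle$.*

*Proof.-* For $h\in\mathcal K$, the function $-i\,\mathcal Ch\circ\Phi$ is holomorphic in the variable $e^{i\zeta}\in\Omega$. It has nonnegative real part and equals $\langle h\rangle$ at the centre. The Herglotz representation gives

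$$|\mathcal Ch(\Phi(\zeta))|\le\langle h\rangle\coth\frac{\operatorname{Im}\zeta}2\le\frac{3\langle h\rangle}{\operatorname{Im}\zeta}\qquad(0<\operatorname{Im}\zeta\le1).\tag{5.3}$$

(a) In the variable $p$, the set $\Omega_+$ is star-shaped about the centre. By (2.2), $g=(\alpha+T)h$ belongs to $\mathcal K$, and $\langle g\rangle=(\alpha+\frac12)\langle h\rangle$.

The formula $v_*(z)=\frac1{2i}\big(\Theta(z)-\overline{\Theta(\bar z)}\big)$ extends $v_*$ holomorphically to $\Pi\setminus\{x_\pm\}$, with $|v_*(z)|\le C|z-x_\pm|$. Let $\Lambda$ be the path from $x_-$ to $x_+$ along the two upper sides of $\Pi$. Apply Cauchy's theorem to $v_*(z)\,\mathcal Cg(z+i\sigma)$ and let $\sigma\downarrow0$. On $\Lambda$ the convergence is dominated, because $|\mathcal Cg|\le C_g/t$ and $|v_*|\le Ct$. We obtain

$$(v_*,g)=\operatorname{Im}\int_\Lambda v_*\,\mathcal Cg\,dz .$$

Let $z=\Phi(\zeta)$ lie on the side issued from $x_\pm$. By (5.1) and the Hölder continuity of $\Phi$,

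$$\operatorname{Im}\zeta\ge c|\zeta-a_\pm|\ge c|z-x_\pm|^{4/3}.$$

So (5.3) gives $|(v_*,g)|\le C\langle g\rangle\int_0^{|I|}s^{-1/3}ds=o(1)\langle h\rangle$.

(b) Fix a small $\lambda>0$, and let $\varepsilon$ be small in terms of $\lambda$. If $z=\Phi(\zeta)$ lies in the upper half of the annulus $\lambda\le|z|\le3\lambda$, then $t=\operatorname{Im}\zeta+P\eta(\zeta)\le2\operatorname{Im}\zeta$. By (5.3) and symmetry, $|\mathcal Ch|\le6\langle h\rangle/|t|$ in the whole annulus, where $\mathcal Ch$ is holomorphic.

Averaging the subharmonic function $|\mathcal Ch|^{1/2}$ over discs of radius $\lambda$ yields $|\mathcal Ch|\le C\langle h\rangle/\lambda$ on $|z|=2\lambda$, with an absolute constant. By the residue theorem,

$$|(V-V(0),h)|=\frac12\Big|\oint_{|z|=2\lambda}(V-V(0))\,\mathcal Ch\,dz\Big|\le C\lambda\langle h\rangle .$$

Since $(V(0),h)\ge2\pi c_0\langle h\rangle$, it suffices to take $\lambda$ small. ■

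### 5.3. Identification of the Active Set.

**THEOREM 5.1.** *Assume $(\mathcal H)$, and let $I,\gamma,\Sigma$ be as in Proposition 5.1. The following statements hold for all sufficiently small $\varepsilon>0$.*

*(i) Every $x+it\in Z$ satisfies $x\in I$ and $t\le\gamma(x)$.*

*(ii) If $d$ is analytic at $\xi_0$, then $Z=\Sigma$.*

*(iii) If $d$ is $C^\infty$ near $\xi_0$, then for each $n$ we have $\sup_Z(\gamma(x)-t)=O(\varepsilon^n)$ as $\varepsilon\to0$.*

*Proof.-* Put $h=v_{\rm n}-v_*$, so that $Ph=w-w_*$. On $\Sigma$ we have $Ph=w\ge0$. Everywhere $Ph\ge-Pv_*$, and $Pv_*$ tends to $0$ at each point of $\Gamma\setminus I$. The minimum principle in $\Omega_+$ gives $h\in\mathcal K$. Hence $w\ge w_*>0$ in $\Omega_+$, which is (i).

By (i), $B(s)\le C\varepsilon/\operatorname{dist}(s,I)^2$. Proposition 2.3 and (2.3) then show that $v_{\rm n}$, and so $h$, is supported in $[-C\sqrt\varepsilon,C\sqrt\varepsilon]$.

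Since $v_{\rm f}+v_*\in\mathcal D$ and $(v_{\rm f},h)=0$, optimality of $v$ gives

$$0\ge j(v)-j(v_{\rm f}+v_*)\ge(Tv_{\rm f}-b,h)+(v_*,(\alpha+T)h)+\frac\alpha2\|h\|^2 .$$

Let $\tilde b=b$ in case (ii). In case (iii), let $\tilde b$ be the Taylor polynomial of $b$ at $0$ of degree $6n$.

The function $V=Tv_{\rm f}-\tilde b$ satisfies the hypotheses of Lemma 5.1(b). Indeed, $k$ is analytic away from $0$, the function $v_{\rm f}$ vanishes on $[-4r,4r]$, and $V(0)\to-F_0(0)\ge2c_0$. By both parts of the lemma, $(V,h)+(v_*,(\alpha+T)h)\ge0$. Therefore

$$\frac\alpha2\|h\|^2\le(b-\tilde b,h).$$

In case (ii) this gives $h=0$. Then $w=w_*$ and $Z=\Sigma$.

In case (iii) it gives $\|h\|\le C\varepsilon^{3n}$. Put $\ell=\varepsilon^{2n}$, let $x+it\in Z$, and set $t'=\max(t,\ell)$. We have $w(x+it')\le C\ell$. This is clear if $t'=t$. Otherwise it follows because $Pv/\sinh t$ decreases with $t$ and is at most $2$ on $Z$. Moreover

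$$|Ph(x+it')|\le C\ell^{-1/2}\|h\|\le C\ell .$$

Proposition 5.1(c) now gives $(t'-\gamma(x))^2\le2w_*(x+it')\le C\ell$. Hence $\gamma(x)-t\le C\varepsilon^n$. ■

## 6. Example.

Assumption $(\mathcal H)$ follows from an inequality on the data which is stable under small uniform perturbations of $d$.

**PROPOSITION 6.1.** *Let $\Gamma_+$ be a closed half circle and $d_+=\min_{\Gamma_+}d$. If*

$$\int_\Gamma(d_+-d)_+>4\pi(2\alpha+1),\tag{6.1}$$

*then $(\mathcal H)$ holds.*

*Proof.-* Choose $\psi$ so that $b_\psi=d'-d$, with a constant $d'<d_+$ for which (6.1) still holds. Since $(\alpha+T)\hat v_\psi\ge(b_\psi)_+$, integration gives $\int_\Gamma\hat v_\psi\ge8\pi$. As $|p-\xi|\le2$, this implies $Q\hat v_\psi\ge1$. Hence $\psi_0\le\psi$, and $F_0\le b_\psi<0$ on $\Gamma_+$.

Take $\Gamma_+=\Gamma\cap\{\operatorname{Re}p\ge0\}$. Then $v_0\neq0$ is supported in $\{\operatorname{Re}p<0\}$. If $\operatorname{Re}p<0$, reflecting $p$ in the imaginary axis strictly decreases $Qv_0$. If $\operatorname{Re}p\ge0$, moving $p$ to the right does so. On $\Gamma_+$, the function $Qv_0$ is strictly convex in the angle. So $Qv_0$ has exactly one minimum point in $\bar\Omega$, and it lies on $\Gamma_+$.

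The minimum value is $1$. This follows from (2.4), applied to active points of $(\mathcal P_\psi)$ as $\psi\uparrow\psi_0$. ■

Take $f=4$, $\alpha=1$, $z_d=0$ and

$$u_d(s)=20\cos s+\theta\sum_{n\ge1}e^{-2^{n/2}}\cos(2^ns),\qquad|\theta|\le\tfrac12 .$$

The series is bounded by $\frac12$. The left side of (6.1) is therefore at least $40-\pi/2>12\pi$, and $(\mathcal H)$ holds.

The series defines a $C^\infty$ function. It is not analytic on the whole circle, because its coefficients do not decay exponentially in the frequency. Its set of non-analytic points is closed and invariant under all dyadic rotations, so it is analytic nowhere.

For $\theta=0$, the active set just below the critical level is thus an analytic arc. For every $\theta\ne0$, however small, it is an infinite set of isolated points. How close $\psi$ must be to $\psi_0$ may depend on $\theta$.

## 7. Conclusion.

Under $(\mathcal H)$, the active set passes directly from empty to infinite. No finite family of interior point constraints reproduces the solution. Whether the active set is a curve or a discrete set depends on the analyticity of the data. For smooth data this distinction is invisible in the distance from $Z$ to the arc, at every algebraic order in $\psi_0-\psi$.

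The description of the shape is proved only for the disc with a constant source. Except for Theorem 4.1(i), it concerns only levels close to $\psi_0$. We have not determined the shape when $d$ fails to be analytic at $\xi_0$ but is analytic at points arbitrarily close to it, nor have we treated dimension three.
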